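# Least Squares Is Nearly Minimax for Every Class Closed Under Monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Birgé and Massart showed in 1993 that least squares can miss the minimax rate of a regression problem by a polynomial factor. It is nevertheless nearly optimal for several very large models that are described by their level sets, such as multivariate isotonic regression. These results were proved for particular models and designs, or under polynomial entropy assumptions, leaving open whether level-set structure alone makes least squares optimal.

We show that it does, up to one logarithm. Our only assumption is that the class of $[0,1]$-valued predictors is closed under composition with nondecreasing maps. It need not be convex, its entropy may grow in any way, and the design is arbitrary.

- **Optimality.** On every set of $n$ points, the worst-case risk of least squares is $O(\log n)$ times the minimax risk, with an absolute constant. The factor $\log n$ cannot be improved.
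- **Regularization.** A corresponding guarantee holds for every penalty that is additive over level sets, including total variation on any weighted graph.
- **Misspecification.** The minimax regret under misspecification is $O(\log n)$ times the well-specified minimax risk. For general classes these quantities are polynomially separated.

The proofs use a form of chaining that coarsens the values of the predictors while keeping the radius of the cells fixed.

## 1 Introduction

In regression we observe noisy labels at points $x_1,\dots,x_n$, and we believe that their means are given by some function in a class $\mathcal F$. The standard estimator is least squares, which returns the member of $\mathcal F$ that best fits the labels. For which classes is this as good as any other estimator?

The best achievable error is well understood. If $H(\varepsilon)$ is the metric entropy of $\mathcal F$, suitably localized, then the minimax mean squared error is of order $\varepsilon^2$, where $n\varepsilon^2=H(\varepsilon)$ [LeC73, Bir83, YB99]. Estimators that attain this rate discard everything finer than $\varepsilon$. Least squares keeps the fine structure and may use it to fit the noise. There are two established ways of showing that this does no harm.

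### 1.1 Optimality From Entropy Integrals

The first is to control all finer scales by chaining [vdG00]. When $H(\varepsilon)\asymp\varepsilon^{-p}$ with $p<2$, this gives the minimax rate $n^{-2/(2+p)}$. For $p>2$ it gives only $n^{-1/p}$, and Birgé and Massart [BM93] showed that the gap can be real. It occurs even in natural problems, such as convex regression on a polytope in dimension five or more [KGGS24]. For convex classes, the performance of least squares can be expressed through local Gaussian widths [Cha14, PN24], which must then be estimated for each class.

The same boundary appears when the model is misspecified. For $p>2$, the regret of every estimator can be polynomially larger than the well-specified minimax risk [RST17].

### 1.2 Optimality From Level Sets

Despite these obstacles, isotonic least squares is optimal up to logarithmic factors on balanced lattices of any fixed dimension [CGS18, HWCS19]. Optimality results for large classes are also known for bounded convex regression on smooth domains and for log-concave density estimation [KDR19]. Han [Han21] proposed *set structure* as the common explanation, and established it in a range of models.

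In regression, the basic argument writes a function as the average of the indicators of its superlevel sets. The risk is then bounded by the global Gaussian width of those sets. This is tight when estimating a single level set is as hard as the whole problem. It cannot give a mean squared error below order $n^{-1/2}$, so it is already loose for monotone functions on a line. Localized bounds are available when the level sets form a VC class [GK06, Bar16], but they are stated in terms of the VC dimension and need not match the minimax risk of a given class and design.

If the bracketing entropy of a level-set model is a fixed power of $1/\varepsilon$, one of the two arguments gives the right exponent. Neither compares least squares with the minimax risk when the entropy is irregular, as it can be for an arbitrary design or a class that changes with $n$.

**Our work:** We ask what follows from level-set structure with no assumption on entropy.

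1. **Optimality.** Is least squares always nearly minimax for such models, and how much can it lose?
2. **Regularization.** What happens when level sets are penalized instead of constrained?
3. **Misspecification.** Can agnostic learning be much harder than well-specified learning?

We answer these questions with bounds that are uniform over classes and designs. To our knowledge, no such comparison was known for general level-set models, even up to a factor $n^{o(1)}$.

## 2 Overview of Our Results

### 2.1 Definitions

**Definition 2.1 (Link-Closed Classes).** A *link* is a nondecreasing map $u:[0,1]\to[0,1]$. A nonempty class $\mathcal F\subseteq[0,1]^{\mathcal X}$ is *link-closed* if $u\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every link $u$.

Examples come from three sources.

- **Constraints on level sets.** These include isotonic functions on any partial order and quasiconcave functions [MPJM24].
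- **Scores with an unknown link.** For any family $\mathcal G$ of real-valued scores, we may take all $[0,1]$-valued nondecreasing functions of members of $\mathcal G$. Linear scores give monotone single-index models. Low-rank matrices and neural networks are other choices.
- **Latent orders and partitions.** These include matrices that are monotone after unknown row and column permutations, block models, and regression trees with a bounded number of leaves.

**Risk.** Fix a design $x=(x_1,\dots,x_n)$ with $n\ge2$. The restriction $V=\mathcal F|_x\subseteq[0,1]^n$ is a link-closed class on $[n]$. We observe $y=\mu+\xi$ in one of two models. In the *Gaussian model*, $\xi\sim N(0,I_n)$. In the *Bernoulli model*, the labels $y_i\sim\mathsf{Ber}(\mu_i)$ are independent. Results hold in both unless we say otherwise. The minimax risk is
$$
\mathsf R(V)=\inf_{\tilde f}\,\sup_{\mu\in V}\mathbb E\|\tilde f(y)-\mu\|^2,
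$$
where $\|\cdot\|$ is the unnormalized Euclidean norm.

A *least squares estimator* is any measurable minimizer of $\|y-f\|^2$ over $V$. Minimizers exist because $V$ is a finite union of polytopes, one for each weak ordering of $[n]$ induced by its members. The notation $\lesssim$ hides absolute constants.

### 2.2 Optimality of Least Squares

**Theorem 2.2 (Least Squares Is Nearly Minimax).** For every link-closed $V\subseteq[0,1]^n$ and every least squares estimator $\hat f$,
$$
\sup_{\mu\in V}\mathbb E\|\hat f-\mu\|^2\lesssim \mathsf R(V)\log n .
$$

**Theorem 2.3 (Tightness).** In the Gaussian model, for infinitely many $n$ there is a link-closed $V\subseteq[0,1]^n$ on which every least squares estimator has worst-case risk $\gtrsim \mathsf R(V)\log n$.

Theorem 2.2 applies to all of the examples above, in any dimension and on any design, without our having to know the minimax rate. It extends to smooth, strongly proper losses (Corollary 5.1).

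**Proof Sketch.** The error of least squares is controlled by suprema of the form $\sup_f\,[\langle\xi,f-g\rangle-a\|f-g\|^2]$. We alternate two operations on them.

The first is *rounding*. A vector with values on a dyadic grid is the average of its downward and upward roundings to the next coarser grid. Both roundings belong to the class, and the noise term is linear. We can therefore move to the coarser grid at the price of halving $a$.

The second is *localization*. By Fano's inequality, the class can be cut into cells of squared diameter $O(\mathsf R(V))$, with few cells near any one point. Within a cell the quadratic term is $O(\mathsf R(V))$, so we can restore $a$ at that additive cost.

After about $\log_2 n$ rounds only binary vectors remain, and these can be handled one coordinate at a time. The entropy below the minimax radius never enters.

### 2.3 Level-Set Penalties

Let $c:2^{[n]}\to[0,\infty)$ be any function with $c(\emptyset)=c([n])=0$. Its *level-set penalty* is
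$$
\Omega(f)=\int_0^1c(\{i:f_i>v\})\,dv .
$$
For submodular $c$, these are the convex penalties studied by Bach [Bac11]. The cut function of a weighted graph gives the total variation $\mathrm{TV}(f)=\sum_{i<j}w_{ij}|f_i-f_j|$.

**Theorem 2.4 (Penalized Least Squares).** There is an absolute constant $C$ such that the following holds. Let $V$ be link-closed, let $\Omega$ be a level-set penalty, and suppose that
$$
\mathsf R(\{f\in V:\Omega(f)\le B\})\le A+B\qquad\text{for all }B\ge0 .
$$
If $L\ge C\log n$ and $\hat f$ minimizes $\|y-f\|^2+L\,\Omega(f)$ over $V$, then
$$
\mathbb E\|\hat f-\mu\|^2\le 2L\,(A+\Omega(\mu))\qquad\text{for all }\mu\in V .
$$

For example, suppose that on a given graph some estimator has risk at most $A+\lambda\,\mathrm{TV}(\mu)$ for all $\mu\in[0,1]^n$. Then total variation denoising over $[0,1]^n$, which is a convex program, attains the same bound up to $O(\log n)$. Earlier optimality results concern particular families of graphs, such as grids and bounded-degree trees [HR16, SWT16, PSST18].

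### 2.4 Misspecification and Random Design

When the model is misspecified and the class is not convex, an estimator may need to leave the class. Audibert's *star estimator* [Aud07] first computes a least squares estimator $\hat g$. It then minimizes the squared loss over all segments that join $\hat g$ to a member of the class.

**Theorem 2.5 (Regret Versus Risk).** For every link-closed $V$ and every $\mu\in[0,1]^n$, the star estimator satisfies
$$
\mathbb E\|\hat f-\mu\|^2-\min_{f\in V}\|f-\mu\|^2\lesssim\mathsf R(V)\log n .
$$

For random designs, we observe $n$ independent examples from a distribution on $\mathcal X\times[0,1]$ with marginal $P$. Write $\mathrm{err}(f)=\mathbb E(f(x)-y)^2$. Let $\mathsf r_n(\mathcal F)$ be the distribution-free minimax risk in squared $L_2(P)$ distance, for Bernoulli labels whose mean function lies in $\mathcal F$. Let $N_{[\,]}(\varepsilon)$ be the least number of brackets of $L_2(P)$-width at most $\varepsilon$ that cover $\mathcal F$. We make the usual measurability assumptions.

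**Theorem 2.6 (Random Design).** For every link-closed $\mathcal F$ and every distribution, the star estimator satisfies
$$
\mathbb E\,\mathrm{err}(\hat f)-\inf_{f\in\mathcal F}\mathrm{err}(f)\lesssim\log n\cdot\min\Big\{\mathsf r_n(\mathcal F),\ \inf_{\varepsilon>0}\Big(\varepsilon^2+\frac{\log N_{[\,]}(\varepsilon)}n\Big)\Big\}.
$$
If $\mathbb E[y\mid x]$ belongs to $\mathcal F$, every least squares estimator satisfies the same bound.

The second term in the minimum involves the entropy at a single scale, with no integral and no growth condition.

### Summary

For link-closed classes, the worst possible loss from using least squares is a factor $\Theta(\log n)$, and misspecification costs at most the same factor. These are statistical statements: computing least squares may still be hard. They also use that the noise is not much larger than the range of the predictors. We leave open the case of the logarithmic loss, and whether the logarithm in Theorem 2.5 is needed.

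## 3 Preliminaries

We collect a definition and three standard facts, whose proofs are in Appendix A. Throughout, $\gamma\sim N(0,I_n)$ and logarithms are natural unless marked.

**Definition 3.1 (Critical Entropy).** For $V\subseteq[0,1]^n$, let $\rho(V)$ be the supremum of $\min\{r^2,\log|S|\}$ over $r>0$ and nonempty finite $S\subseteq V$ whose pairwise distances lie in $[r,4r]$. Set $\rho(\emptyset)=0$.

A link-closed class contains all constant vectors, so it has $\rho(V)\ge\log2$.

**Lemma 3.2 (Fano Bound).** There is an absolute constant $C_0$ such that:

1. If $V$ contains $\frac14+\lambda f$ for all $f\in V$ and $\lambda\in(0,\frac12]$, then $\rho(V)\le C_0\mathsf R(V)$.
2. If $\mathcal F$ is link-closed, then $\rho(\mathcal F|_x)\le C_0\,n\,\mathsf r_n(\mathcal F)$ for every design $x$.

**Lemma 3.3 (Local Covering).** Let $t>0$ satisfy $t\ge16\rho(V)$, and let $k\ge0$ be the least integer with $2^{-k}D\le\sqrt t$. Every subset of $V$ of diameter at most $D$ can be partitioned into at most $e^{k\rho(V)}\le e^{D\sqrt t}$ sets of diameter at most $\sqrt t$.

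Call a random vector *admissible* if it is standard Gaussian or has independent, centered coordinates in $[-1,1]$. The noise in both models is admissible.

**Lemma 3.4 (Gaussian Comparison).** If $\xi$ is admissible and $\Phi:\mathbb R^n\to\mathbb R$ is convex, then $\mathbb E\Phi(\xi)\le\mathbb E\Phi(2\gamma)$.

## 4 Chaining by Rounding

All of our upper bounds follow from one inequality. To treat constraints and penalties together, we allow the size of a cell to depend on its location.

### 4.1 The Offset Inequality

**Definition 4.1 (Budget).** A function $b:[0,1]^n\to[1,\infty]$, not identically infinite, is a *budget* if:

- **(Averaging)** Whenever $f=\sum_kp_k\,(u_k\circ f)$ for finitely many links $u_k$ and positive weights $p_k$ summing to one, we have $\sum_kp_k\,b(u_k\circ f)\le b(f)$.
- **(Entropy)** $\rho(\{f:b(f)\le t\})\le t/32$ for all $t\ge1$.

**Proposition 4.2 (Offset Inequality).** There is an absolute constant $C_1$ such that for every budget $b$, admissible $\xi$, $g\in\mathbb R^n$ and $a\in(0,1]$,
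$$
\mathbb E\sup_{f:\,b(f)<\infty}\Big[\langle\xi,f-g\rangle-a\|f-g\|^2-\frac{C_1\log n}{a^3}\,b(f)\Big]\le0 .
$$

If $V$ is link-closed, the function equal to $32\rho(V)$ on $V$ and to $\infty$ elsewhere is a budget. In that case the proposition gives
$$
\mathbb E\sup_{f\in V}\big[\langle\xi,f-g\rangle-a\|f-g\|^2\big]\lesssim a^{-3}\rho(V)\log n. \tag{4.1}
$$

### 4.2 Localization and Rounding

Fix a budget $b$ and $\theta\in(0,1]$. For a nonempty finite set $G\subseteq\{b<\infty\}$, a center $g\in\mathbb R^n$ and $s,\lambda\ge0$, define
$$
W_G(g;s,\lambda)=\mathbb E\max_{f\in G}\exp\Big(\theta\langle\gamma,f-g\rangle-s\|f-g\|^2-\lambda b(f)\Big).
$$
Completing the square gives
$$
W_G(g;\theta^2/2,\lambda)=(2\pi)^{-n/2}\int_{\mathbb R^n}\max_{f\in G}\exp\Big(-\tfrac12\|z+\theta g-\theta f\|^2-\lambda b(f)\Big)dz, \tag{4.2}
$$
which does not depend on $g$. This is the translation invariance of the Wills functional [Vit96, Mou23]. Combined with a weighted union bound, it lets us increase the quadratic coefficient by paying a multiple of the budget.

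**Lemma 4.3 (Localization).** For all $g\in\mathbb R^n$ and $s,\lambda\ge0$,
$$
W_G\big(g;\theta^2,\lambda+s+10/\theta^2\big)\le\max_{g'\in G}W_G(g';s,\lambda).
$$

*Proof.* Partition $G$ into the shells
$$
S_{k,l}=\{f\in G:\ k-1\le\|f-g\|<k,\ \ l-1\le b(f)<l\},\qquad k\ge1,\ l\ge2 .
$$
The shell $S_{k,l}$ has diameter at most $2k$. It lies in $\{b\le l\}$, whose critical entropy is at most $l/32$. Lemma 3.3 with $t=l/2$ splits it into at most $\exp(2k\sqrt{l/2})$ nonempty cells of squared diameter at most $l/2$.

In each such cell $Q$ choose a point $g_Q$, and put $\kappa_Q=2k\sqrt{l/2}+k+l$. Then
$$
\sum_Qe^{-\kappa_Q}\le\sum_{k,l}e^{-k-l}\le1 .
$$

Let $f\in Q$. Since $l/2\le l-1\le b(f)$, we have
$$
\|f-g_Q\|^2\le b(f). \tag{4.3}
$$
Using also $b(f)\ge1$ and $k\le\|f-g\|+1$,
$$
\kappa_Q\le3k\sqrt{b(f)}+2b(f)\le3\|f-g\|\sqrt{b(f)}+5b(f)\le\frac{\theta^2}2\|f-g\|^2+\frac{10}{\theta^2}b(f). \tag{4.4}
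$$
Bound the maximum over $G$ by the sum of the maxima over its cells. Applying (4.4), (4.2) and (4.3) in that order gives
$$
\begin{aligned}
W_G\big(g;\theta^2,\lambda+s+10/\theta^2\big)
&\le\sum_Qe^{-\kappa_Q}\,W_Q(g;\theta^2/2,\lambda+s)\\
&=\sum_Qe^{-\kappa_Q}\,W_Q(g_Q;\theta^2/2,\lambda+s)\\
&\le\sum_Qe^{-\kappa_Q}\,W_G(g_Q;s,\lambda).
\end{aligned}
$$
The weights sum to at most one, so the claim follows. ∎

For $j\ge0$, let $G_j$ be the set of vectors of finite budget with coordinates in $2^{-j}\mathbb Z$. For $\tau$ uniform in $[0,1)$, the random link $t\mapsto2^{-j}\lfloor2^jt+\tau\rfloor$ has mean $t$, and it sends any given vector to one of finitely many images. By the averaging property, every $f$ of finite budget therefore has an approximation
$$
f'\in G_j\quad\text{with}\quad\|f-f'\|_\infty\le2^{-j}\quad\text{and}\quad b(f')\le b(f). \tag{4.5}
$$
In particular, $G_j$ is nonempty.

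The next lemma removes one binary digit. Digit-by-digit rounding is familiar from discrepancy theory [LSV86]. Here all coordinates are rounded in the same direction, which makes the rounding a link.

**Lemma 4.4 (Rounding).** For $j\ge1$, $g\in G_j$ and $\lambda\ge0$,
$$
W_{G_j}(g;2\theta^2,\lambda)\le\max_{g'\in G_{j-1}}W_{G_{j-1}}(g';\theta^2,\lambda).
$$

*Proof.* For $f\in G_j$, let $f^-$ and $f^+$ be its downward and upward roundings to $2^{-(j-1)}\mathbb Z$. Then $f=\frac12(f^-+f^+)$. The averaging property gives $b(f^-)+b(f^+)\le2b(f)$, so $f^\pm\in G_{j-1}$. The same holds for $g$.

By monotonicity, $f_i^--g_i^-$ and $f_i^+-g_i^+$ never have opposite signs. Their sum is $2(f_i-g_i)$, so
$$
\|f^--g^-\|^2+\|f^+-g^+\|^2\le4\|f-g\|^2 .
$$
It follows that
$$
\theta\langle\gamma,f-g\rangle-2\theta^2\|f-g\|^2-\lambda b(f)\le\frac12\sum_{\pm}\Big[\theta\langle\gamma,f^\pm-g^\pm\rangle-\theta^2\|f^\pm-g^\pm\|^2-\lambda b(f^\pm)\Big].
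$$
Exponentiate, maximize over $f$, and apply Cauchy–Schwarz to obtain
$$
W_{G_j}(g;2\theta^2,\lambda)\le\sqrt{W_{G_{j-1}}(g^-;\theta^2,\lambda)\,W_{G_{j-1}}(g^+;\theta^2,\lambda)}. \qquad∎
$$

We now alternate the two lemmas.

*Proof of Proposition 4.2.* Take $\theta=a/4$ and define
$$
\lambda_0=\log n+10/\theta^2,\qquad\lambda_j=\lambda_{j-1}+2\theta^2+10/\theta^2,\qquad\omega_j=\sup_{g\in\mathbb R^n}W_{G_j}(g;\theta^2,\lambda_j).
$$

**Binary vectors.** Apply Lemma 4.3 with $s=\log n$ and $\lambda=0$. Differences of vectors in $G_0$ lie in $\{0,\pm1\}^n$, so
$$
\omega_0\le\sum_{h\in\{0,\pm1\}^n}\mathbb E\exp\big(\theta\langle\gamma,h\rangle-\|h\|^2\log n\big)=\Big(1+\frac{2e^{\theta^2/2}}n\Big)^n\le e^4 .
$$

**Induction.** For $j\ge1$, Lemma 4.3 with $s=2\theta^2$, followed by Lemma 4.4, gives
$$
\omega_j\le\max_{g\in G_j}W_{G_j}(g;2\theta^2,\lambda_{j-1})\le\omega_{j-1}.
$$
Thus $\omega_J\le e^4$ for $J=\lceil\log_2n\rceil$.

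**Leaving the grid.** Given $f$ of finite budget, choose $f'\in G_J$ as in (4.5). Since $\|f-f'\|_\infty\le1/n$, we have $\|f'-g\|^2\le2\|f-g\|^2+1$. Hence
$$
\theta\langle\gamma,f-g\rangle-2\theta^2\|f-g\|^2-\lambda_Jb(f)\le\theta\langle\gamma,f'-g\rangle-\theta^2\|f'-g\|^2-\lambda_Jb(f')+\frac{\|\gamma\|_1}n+1 .
$$
By Jensen's inequality, the expected supremum of the left side is at most $\log\omega_J+2\le6$. Use $b\ge1$ to absorb this constant, and multiply by $2/\theta$:
$$
\mathbb E\sup_f\Big[\langle2\gamma,f-g\rangle-a\|f-g\|^2-\frac{2(\lambda_J+6)}\theta\,b(f)\Big]\le0 .
$$
The coefficient of $b(f)$ is $O(a^{-3}\log n)$. The supremum is a convex function of the noise, so Lemma 3.4 lets us replace $2\gamma$ by $\xi$. ∎

## 5 Optimality of Least Squares

### 5.1 Constrained and Penalized Estimators

Theorem 2.2 is the case $\Omega=0$, $A=\mathsf R(V)$ of Theorem 2.4.

*Proof of Theorem 2.4.* Let $b=32C_0(A+\Omega)$ on $V$ and $b=\infty$ elsewhere. We first check that $b$ is a budget.

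The constant vectors lie in $V$ and have zero penalty. Lemma 3.2 therefore gives $C_0A\ge\log2$, and so $b\ge1$. If $f$ takes the values $t_1<\dots<t_m$, then for every link $u$,
$$
\Omega(u\circ f)=\sum_{k<m}\big(u(t_{k+1})-u(t_k)\big)\,c(\{i:f_i>t_k\}).
$$
This is linear in $u$, which proves the averaging property. It also shows that $\Omega(\frac14+\lambda f)=\lambda\Omega(f)$, so Lemma 3.2 applies to each set $\{f\in V:\Omega(f)\le B\}$. A nonempty set $\{b\le t\}$ has this form with $A+B=t/(32C_0)$. Its critical entropy is thus at most $C_0(A+B)=t/32$.

Now let $h=\hat f-\mu$. Comparing the objective at $\hat f$ and at $\mu$ gives
$$
\|h\|^2\le2\langle\xi,h\rangle-L\Omega(\hat f)+L\Omega(\mu).
$$
Equivalently,
$$
\tfrac12\|h\|^2\le2\Big[\langle\xi,h\rangle-\tfrac14\|h\|^2-\frac L{64C_0}\,b(\hat f)\Big]+L\,(A+\Omega(\mu)).
$$
If $L\ge64^2C_0C_1\log n$, the bracket has nonpositive expectation by Proposition 4.2 with $a=1/4$. ∎

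### 5.2 Other Proper Losses

Write a proper loss in Savage's form [Sav71], $\ell(p,y)=\varphi(p)+\varphi'(p)(y-p)$ with $\varphi$ concave. The label enters only through the monotone function $\varphi'$. As in [GHKRW23, GSTT25], we treat this function as a post-processing of the predictor.

**Corollary 5.1.** Suppose that $|\varphi'|\le1$ and $\alpha|p-q|\le|\varphi'(p)-\varphi'(q)|\le\beta|p-q|$, where $\alpha>0$. Let $V$ be link-closed, let $\mu\in V$, and let $\hat f$ minimize $\sum_i\ell(f_i,y_i)$ over $V$. Then $\mathbb E\|\hat f-\mu\|^2\le C_{\alpha,\beta}\,\mathsf R(V)\log n$.

*Proof.* The map $u=(1-\varphi')/2$ is a link. Put $h=u\circ\hat f-u\circ\mu$, so that $\|h\|\le\frac\beta2\|\hat f-\mu\|$. Strong concavity and the optimality of $\hat f$ give
$$
\frac\alpha2\|\hat f-\mu\|^2\le\sum_i\big[\ell(\hat f_i,\mu_i)-\ell(\mu_i,\mu_i)\big]\le2\langle\xi,h\rangle .
$$
Hence $\frac\alpha4\|\hat f-\mu\|^2\le2\langle\xi,h\rangle-\frac\alpha{\beta^2}\|h\|^2$. Since $u\circ\hat f\in V$, the claim follows from (4.1) with $g=u\circ\mu$ and Lemma 3.2. ∎

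### 5.3 The Logarithm Is Necessary

We construct a class that can fit noise at $J$ scales at once. These gains add up for least squares. For the minimax risk, each jump of the regression function contributes substantially at only a constant number of scales.

*Proof of Theorem 2.3.* Let $J$ be a large integer and $M=2^J$. The coordinates consist of $M$ *layers* and one extra block $Z$ of size $JM/4$. For each $j\in[J]$, every layer contains $M/2^j$ *clusters* of $4^j$ coordinates. A layer thus has between $M^2$ and $2M^2$ coordinates. In particular $n\le3M^3$, so $J\gtrsim\log n$.

Let $V=V_0\cup V_1\subseteq[0,1]^n$, where:

- vectors in $V_0$ are constant on $Z$ and on each layer, are nondecreasing from layer to layer, and attain their maximum on $Z$;
- vectors in $V_1$ are constant on $Z$ and on each cluster, attain their minimum on $Z$, and have every value in layer $l$ at most every value in layer $l+1$.

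Both sets are link-closed, and hence so is $V$.

**The minimax risk is $O(M)$.** We build a net of squared radius $O(M)$ and size $e^{O(M)}$. First round $f\in V$ down to multiples of $1/M$. This preserves membership in $V_0$ or $V_1$ and has squared error at most $n/M^2\le3M$. There are at most $2^{2M+1}$ nondecreasing sequences of $M+1$ such multiples, which takes care of $V_0$.

For a rounded $f\in V_1$, record the nondecreasing sequence $t_0,\dots,t_M$, where $t_0$ is the value on $Z$ and $t_l$ is the maximum on layer $l$. The values on layer $l$ lie in $[t_{l-1},t_l]$. Put $a_l=M(t_l-t_{l-1})$, so that $\sum_la_l\le M$. Layers with $a_l=0$ are already determined.

In any other layer, round the value of each cluster of size $4^j$ down to $t_{l-1}+2^{-j}\mathbb Z$. With $z_j=2^ja_l/M$, this leaves $1+\lfloor z_j\rfloor$ choices for the cluster and incurs squared error at most $\min\{1,z_j^2\}$. For the whole layer, the logarithm of the number of choices plus the squared error is at most
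$$
\sum_{j=1}^J\frac M{2^j}\Big(\log(1+\lfloor z_j\rfloor)+\min\{1,z_j^2\}\Big)\le a_l\Big(\sum_{j:\,z_j<1}z_j+\sum_{j:\,z_j\ge1}\frac{1+\log(1+z_j)}{z_j}\Big)\lesssim a_l,
$$
because the $z_j$ form a geometric sequence with ratio $2$. Summing over the layers gives the required net $N$.

Let $\tilde f$ and $g$ be the points of $N$ closest to $y$ and to $\mu$, respectively. Put $\zeta=\max_{f\in N\setminus\{g\}}|\langle\xi,f-g\rangle|/\|f-g\|$. Then
$$
\|\tilde f-\mu\|^2-\|g-\mu\|^2\le2\langle\xi,\tilde f-g\rangle\le2\zeta\big(\|\tilde f-\mu\|+\|g-\mu\|\big),
$$
so $\|\tilde f-\mu\|\le\|g-\mu\|+2\zeta$. Since $\mathbb E\zeta^2\lesssim\log|N|$, we conclude that $\mathsf R(V)\lesssim M$.

**Least squares has risk $\gtrsim JM$.** Let $\mu\in V_0$ equal $l/M$ on layer $l$ and $1$ on $Z$. Least squares maximizes the *gain* $2\langle\xi,f-\mu\rangle-\|f-\mu\|^2$ over $V$.

The set $V_0$ lies in a subspace of dimension $M+1$, so its largest gain is at most a $\chi^2_{M+1}$ variable. By Markov's inequality, this is below $JM/3$ with probability $1-O(1/J)$.

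Now define $f\in V_1$ to be $0$ on $Z$. On a cluster of layer $l$, let it be $(l-1)/M$ if the noise has negative sum over that cluster, and $l/M$ otherwise. Then $\|f-\mu\|^2\le JM/4+2M$. The variable $\langle\xi,f-\mu\rangle$ is a sum of independent terms, one for each cluster and one for $Z$. Its variance is at most $JM/4+2M$, and its mean is
$$
M\sum_{j=1}^J\frac M{2^j}\cdot\frac1M\cdot\frac{2^j}{\sqrt{2\pi}}=\frac{JM}{\sqrt{2\pi}} .
$$
By Chebyshev's inequality it exceeds $JM/3$ with probability tending to one. On this event the gain of $f$ is at least $2JM/3-JM/4-2M$, which is at least $JM/3$ for $J\ge24$. So for large $J$, with probability at least $1/2$, every least squares solution lies in $V_1$.

Finally, every $f\in V_1$ is far from $\mu$. If its value on $Z$ is at most $1/2$, then $\|f-\mu\|^2\ge JM/16$. Otherwise all of its values exceed $1/2$, and the first layer alone contributes at least $M^2/16\ge JM/16$. The risk at $\mu$ is therefore at least $JM/32\gtrsim\mathsf R(V)\log n$. ∎

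## 6 Misspecification and Random Design

Liang, Rakhlin and Sridharan [LRS15] reduce the regret of the star estimator to an offset supremum over segments. We bound that supremum for link-closed classes, and then follow their reduction.

**Lemma 6.1 (Segments).** Let $V$ be link-closed, let $f^\circ\in V$, and let
$$
\mathcal H=\{\alpha f+(1-\alpha)g-f^\circ:\ f,g\in V,\ \alpha\in[0,1]\}.
$$
For admissible $\xi$ and $a\in(0,1]$,
$$
\mathbb E\sup_{h\in\mathcal H}\big[\langle\xi,h\rangle-a\|h\|^2\big]\lesssim a^{-1}\rho(V)\log n .
$$

*Proof.* By Lemma 3.4 we may take $\xi=2\gamma$. Put $t=32\rho(V)\ge1$. Lemma 3.3 with $D=\sqrt n$ provides a set $N\subseteq V$ with $\log|N|\lesssim t\log n$, and a map $\pi$ from $V$ onto $N$ with $\|f-\pi f\|^2\le t$.

For $g\in N$, let $\Delta_g=\sup_{f:\,\pi f=g}\langle\xi,f-g\rangle$. By (4.1) with $a=1$, we have $\mathbb E\Delta_g\lesssim t\log n$. Each $\Delta_g$ is a $2\sqrt t$-Lipschitz function of $\gamma$. By Gaussian concentration, $\Delta=\max_g\Delta_g$ satisfies
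$$
\mathbb E\Delta\lesssim t\log n+\sqrt{t\log|N|}\lesssim t\log n .
$$

Given $h=\alpha f+(1-\alpha)g-f^\circ$, put $h'=\alpha\,\pi f+(1-\alpha)\,\pi g-f^\circ$. Then $\langle\xi,h-h'\rangle\le\Delta$ and $\|h\|^2\ge\frac12\|h'\|^2-t$. Let $\Pi$ be the orthogonal projection onto the span of $\pi f-f^\circ$ and $\pi g-f^\circ$. This span contains $h'$, so
$$
\langle\xi,h\rangle-a\|h\|^2\le\Delta+t+\langle\xi,h'\rangle-\frac a2\|h'\|^2\le\Delta+t+\frac{\|\Pi\xi\|^2}{2a}.
$$
There are at most $|N|^2$ such projections. Each has rank at most two, so $\mathbb Ee^{\|\Pi\gamma\|^2/4}\le2$. Hence $\mathbb E\max_\Pi\|\Pi\gamma\|^2\le4\log(2|N|^2)\lesssim t\log n$. ∎

**Lemma 6.2 (Star Inequality, after [LRS15]).** For every $y$ and every $f^\circ\in V$, the star estimator satisfies
$$
\|y-f^\circ\|^2-\|y-\hat f\|^2\ge\tfrac19\|\hat f-f^\circ\|^2 .
$$

*Proof.* Call the left side $\delta$, and recall that $\|y-\hat g\|\le\|y-f^\circ\|$. The midpoint of $\hat g$ and $f^\circ$ is a candidate for $\hat f$, and its loss is at most $\|y-f^\circ\|^2-\frac14\|\hat g-f^\circ\|^2$. Hence $\|\hat g-f^\circ\|^2\le4\delta$.

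Moreover, $\hat f$ is the projection of $y$ onto a segment containing $\hat g$. Therefore $\|\hat f-\hat g\|^2\le\|y-\hat g\|^2-\|y-\hat f\|^2\le\delta$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 2.5.* Let $f^\circ$ be a point of $V$ closest to $\mu$, and put $h=\hat f-f^\circ\in\mathcal H$. By Lemma 6.2,
$$
\|\hat f-\mu\|^2-\|f^\circ-\mu\|^2=\|y-\hat f\|^2-\|y-f^\circ\|^2+2\langle\xi,h\rangle\le2\langle\xi,h\rangle-\tfrac19\|h\|^2 .
$$
Now apply Lemmas 6.1 and 3.2. ∎

For random designs we use the following form of the contraction principle [MZ03]. Let $\epsilon$ be a vector of independent uniform signs, let $q$ be a bounded function on a set $\mathcal H\subseteq[-1,1]^n$, and let $\psi_1,\dots,\psi_n$ be $K$-Lipschitz on $[-1,1]$. Then
$$
\mathbb E\sup_{h\in\mathcal H}\Big[q(h)+\sum_i\epsilon_i\psi_i(h_i)\Big]\le\mathbb E\sup_{h\in\mathcal H}\big[q(h)+K\langle\epsilon,h\rangle\big]. \tag{6.1}
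$$

*Proof of Theorem 2.6.* Fix $f^\circ\in\mathcal F$, and define $\mathcal H$ as in Lemma 6.1 with $\mathcal F$ in place of $V$. Write $\mathbb P$ and $\mathbb P_n$ for population and sample averages. The excess loss of $f^\circ+h$ over $f^\circ$ is $\ell_h=h^2+2h(f^\circ-y)$. For $\sigma\in\{\frac1{18},-\frac14\}$, define
$$
T_\sigma=\sup_{h\in\mathcal H}\Big[(\mathbb P-\mathbb P_n)(\ell_h+\sigma h^2)-|\sigma|\,(\mathbb P+\mathbb P_n)h^2\Big].
$$

**Reduction to $T_\sigma$.** Let $h=\hat f-f^\circ$. For the star estimator, Lemma 6.2 says that $\mathbb P_n\ell_h+\frac19\mathbb P_nh^2\le0$. Therefore
$$
\mathbb P\ell_h\le(\mathbb P-\mathbb P_n)\ell_h-\tfrac19\mathbb P_nh^2\le T_{1/18}.
$$
For least squares with $f^\circ=\mathbb E[y\mid x]$, we have $\mathbb P\ell_h=\mathbb Ph^2$ and $\mathbb P_n\ell_h\le0$. Therefore
$$
\tfrac12\mathbb P\ell_h\le(\mathbb P-\mathbb P_n)\ell_h-\tfrac12\mathbb Ph^2\le T_{-1/4}.
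$$

**Symmetrization.** By Jensen's inequality, replacing $\mathbb P$ with the average over an independent sample can only increase $\mathbb ET_\sigma$. Swap corresponding examples of the two samples at random. The term with coefficient $|\sigma|$ is unchanged by these swaps, so
$$
\mathbb ET_\sigma\le\frac2n\,\mathbb E\sup_{h\in\mathcal H}\sum_i\Big[\epsilon_i\,(\ell_h+\sigma h^2)(x_i,y_i)-\tfrac1{18}h(x_i)^2\Big].
$$
The coefficient of $\epsilon_i$ is a $5$-Lipschitz function of $h(x_i)\in[-1,1]$. Conditionally on the sample, (6.1) and Lemma 6.1 give
$$
\mathbb ET_\sigma\le\frac{10}n\,\mathbb E\sup_{h\in\mathcal H|_x}\Big[\langle\epsilon,h\rangle-\tfrac1{90}\|h\|^2\Big]\lesssim\frac{\log n}n\,\mathbb E\rho(\mathcal F|_x).
$$
This bound does not depend on $f^\circ$.

**Bounding the critical entropy.** Lemma 3.2 gives $\rho(\mathcal F|_x)\lesssim n\,\mathsf r_n(\mathcal F)$.

For the other bound, take $N=N_{[\,]}(\varepsilon)$ brackets $[\underline f_k,\overline f_k]$, truncated to $[0,1]$. They cover $\mathcal F|_x$ by $N$ sets of squared diameter at most
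$$
D^2=\max_k\sum_i(\overline f_k-\underline f_k)^2(x_i).
$$
An $r$-separated set with $r>D$ has at most $N$ points, so $\rho(\mathcal F|_x)\le D^2+\log N$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{D^2}\le Ne^{2n\varepsilon^2}$. Thus $\mathbb E\rho(\mathcal F|_x)\le2n\varepsilon^2+2\log N$. ∎

## A Additional Proofs From Section 3

*Proof of Lemma 3.2.* Take $S$ and $r$ as in Definition 3.1, with $|S|\ge2$, and put $m=\min\{r^2,\log|S|\}$. Apply the map $f\mapsto\frac14+\frac{\sqrt m}{30r}f$ to $S$. The images lie in $V\cap[\frac14,\frac34]^n$, and their pairwise distances lie in $[\sqrt m/30,\,4\sqrt m/30]$.

On this cube, the KL divergence between two label distributions is at most $\frac{16}3$ times the squared distance between their means, in either model. All pairwise divergences are therefore at most $\frac1{10}\log|S|$. Every test for the true mean then has average error probability at least $1/4$. This follows from Fano's inequality when $|S|\ge3$, and from Pinsker's inequality when $|S|=2$. An estimate at distance less than $\sqrt m/60$ from the truth identifies it, so $\mathsf R(V)\ge m/14400$.

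For the second claim, let $P$ be uniform on $x_1,\dots,x_n$, counted with multiplicity. The divergences for $n$ independent examples equal those of the fixed design, and squared distances are divided by $n$. The same argument gives $n\,\mathsf r_n(\mathcal F)\ge m/14400$. ∎

*Proof of Lemma 3.3.* Consider a subset of $V$ of diameter at most $D'$, where $D'>\sqrt t$. Let $S$ be a maximal subset of it with pairwise distances at least $r=D'/4$. Since $r^2>t/16\ge\rho(V)$, Definition 3.1 forces $\log|S|\le\rho(V)$. Assigning each point to a nearest member of $S$ gives at most $e^{\rho(V)}$ parts of diameter at most $D'/2$.

Repeating this $k$ times gives the partition. Finally, $\rho(V)\le t$, and if $k\ge1$ then $k\le2^{k-1}<D/\sqrt t$. Hence $k\rho(V)\le D\sqrt t$. ∎

*Proof of Lemma 3.4.* We apply Jensen's inequality to three conditional expectations.

1. If $\xi$ has independent, centered coordinates in $[-1,1]$, draw conditionally independent signs with $\mathbb E[\epsilon\mid\xi]=\xi$. Unconditionally, these signs are independent and uniform.
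2. A uniform sign vector has the law of $\mathbb E[\sqrt{\pi/2}\,\gamma\mid\operatorname{sign}\gamma]$.
3. For $0\le s\le2$ and an independent copy $\gamma'$ of $\gamma$, we have $s\gamma=\mathbb E[s\gamma+\sqrt{4-s^2}\,\gamma'\mid\gamma]$. The vector inside this expectation has the law of $2\gamma$.

The bounded case follows from all three with $s=\sqrt{\pi/2}$, and the Gaussian case from the third with $s=1$. ∎
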